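\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\g}{\boldsymbol{g}}
\begin{document}

\title{Guaranteed Influence of Participating Devices in Staleness-Weighted Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schedulers for wireless asynchronous federated learning (FL) often promise each device a fraction $q$ of the communication rounds, while the server mixes each returned model into the global model with a weight $\rho s(d)$ that decreases with its age $d$. We ask what share of the learned objective this promise secures. A device's own weights do not determine its share, because an update is partly erased by the older models that are mixed in after it. We prove that participation secures a positive share, uniformly in the number $M$ of sub-channels, if and only if $s(d)=O(1/d)$ or $s$ treats all stale updates alike. For the polynomial function $s(d)=d^{-a}$, the worst-case share is $q$ if $a=0$, $\exp(-\Theta(M^{1-a}))$ if $0<a<1$, $\Theta(q^2\min\{M,1/q\}^{-\rho/2})$ if $a=1$, and $\Theta(q^{1+a})$ if $a>1$. We also find its exact leading constant as $q\to0$. At the common choice $a=1/2$, a device that supplies $99\%$ of all updates can therefore have a vanishing share. A vanishing fraction of the devices can hold almost the whole objective even under the CU-UCB scheduler, with equal participation and asymptotically equal latencies.
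\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{EVICES} in an industrial Internet of Things (IoT) network differ widely in computing speed and channel quality. Asynchronous federated learning (FL) lets an edge server train a model on their data without waiting for the slowest of them. In the scheme of Xie \textit{et al.} \cite{xie}, the server replaces the global model by a convex combination of itself and each returned local model. A staleness function lowers the weight of local models that were started from an old global model.

Chu \textit{et al.} \cite{chu} use this scheme, with a polynomial staleness function, to build a digital twin over $M$ wireless sub-channels. Their client utility-based upper confidence bound (CU-UCB) scheduler seeks low energy and latency subject to a long-term lower bound on every device's participation. The bound is meant to make training fair and to improve the global model.

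However, such a constraint counts uploads, and the purpose of an upload is to affect the model. This raises a question that, to our knowledge, has not been studied: \emph{if a device takes part in a fraction $q$ of the rounds, what share of the learned objective is it guaranteed?} The customary answer is to add up its aggregation weights, which gives at least $q^{1+a}$ for staleness exponent $a$. That answer can be wrong by a factor that grows faster than any power of $M$. When an update is aggregated, $M-1$ other devices hold models that do not contain it, and each of them erases part of it on return. The part that survives depends on the rest of the schedule. Our contributions are the following.
\begin{enumerate}
\item We solve a family of schedules in closed form. It includes runs of CU-UCB in which all devices participate equally and have asymptotically equal aggregation weights, yet a vanishing fraction of them holds almost the whole objective (Theorem~\ref{thm:conc}).
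\item For the polynomial staleness function, we find the exact worst-case share as $q\to0$ (Theorem~\ref{thm:exact}) and its behavior in all four regimes of $a$ (Theorem~\ref{thm:phase}). At the critical value $a=1$, the guarantee that holds for all $M$ has order $q^{2+\rho/2}$, so the base weight $\rho$ enters the exponent.
\item We characterize all nonincreasing staleness functions for which participation guarantees a share that does not vanish as $M$ grows (Theorem~\ref{thm:all}).
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} defines the model and the share of a device. Section~\ref{sec:prob} poses the worst-case problem and states its solution. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Works}\label{sec:rel}
Our question connects fair device scheduling with the study of which objective a distributed algorithm minimizes.

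\subsection{Participation and Objective Bias in Federated Learning}
Long-term participation constraints, enforced by virtual queues, appear in sleeping bandits \cite{li} and in asynchronous FL \cite{zhu,chu}. These works control how often a device is selected. Wang \textit{et al.} \cite{nova} showed that unequal local work changes the objective that FL minimizes. Fraboni \textit{et al.} \cite{fraboni} and Wang and Ji \cite{wangji} analyzed the corresponding effect of asynchronous and unequal participation. The reweighting rule of \cite{fsw} measures influence as update rate times aggregation weight, and \cite{fedraw} reweights buffered updates to protect rare labels.

In \cite{nova,fraboni,wangji,fsw,fedraw}, the server adds weighted \emph{increments} to its current model, and summing the weights is then appropriate. We treat the server of \cite{xie,chu}, which mixes whole \emph{models}. Its convergence bound in \cite{xie}, restated in \cite{chu}, contains terms that do not vanish with the number of rounds at fixed parameters, and it does not identify the limit objective.

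\subsection{Influence in Distributed Averaging}
Writing an asynchronously averaged iterate as a linear combination of past increments goes back to Tsitsiklis \textit{et al.} \cite{tba}. On a fixed network, the limit objective is weighted by the Perron vector of the averaging matrix \cite{sayed}. Theorem~\ref{thm:limit} adapts these ideas to our setting, and serves only to justify our definition of a share. It is also known that a changing graph can keep a random walk away from a vertex for an exponentially long time \cite{avin}. Here the averaging weights cannot be chosen freely, since one staleness function derives all of them from the order of the uploads. The new results are the worst-case guarantees under this restriction, in Theorems~\ref{thm:conc}--\ref{thm:all}.

\section{System Model}\label{sec:model}
\subsection{Asynchronous Federated Learning over Sub-channels}
An edge server has $M$ sub-channels and serves $N\ge M$ devices with losses $L_1,\dots,L_N$. It first sends $\w_0$ to $M$ devices. In round $t\ge1$, device $n_t$ completes a job that began from the model $\w_{\tau_t}$, where $\tau_t<t$, and uploads
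\begin{equation}
\y_t=\arg\min_{\y}\ L_{n_t}(\y)+\frac m2\|\y-\w_{\tau_t}\|^2 .
\end{equation}
We call this job $t$. Its \emph{age} is $d_t=t-\tau_t$, so it has missed $d_t-1$ aggregations. The server computes
\begin{equation}\label{eq:mix}
\w_t=(1-\rho_t)\w_{t-1}+\rho_t\y_t,\qquad \rho_t=\rho\,s(d_t),
\end{equation}
and sends $\w_t$ to one idle device, possibly $n_t$. That device uploads in a round denoted by $t^+$. A \emph{schedule} is the sequence $(\tau_t,n_t)_{t\ge1}$.

\begin{assumption}\label{as:sched}
(Schedule) The sequence $\tau_t$ takes the value $0$ exactly $M$ times and each positive integer exactly once. The intervals $(\tau_t,t]$ of any one device are disjoint. The ages have a finite bound $\Delta$, which may depend on the schedule.
\end{assumption}

\begin{assumption}
(Staleness function) We have $0<\rho<1$, and $s$ is positive and nonincreasing with $s(1)=1$.
\end{assumption}

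The polynomial function of \cite{xie,chu} is $s(d)=d^{-a}$. Every round lies in exactly $M$ of the intervals $(\tau_t,t]$, so $\sum_{t\le T}d_t\le MT$.

A \emph{periodic} schedule is given by a bijection $\tau$ of $\mathbb Z$ with $\tau(t)<t$ and $\tau(t+P)=\tau(t)+P$, together with periodic device labels. We set $\tau_t=\max\{\tau(t),0\}$. Periodic formulas refer to the untruncated ages $t-\tau(t)$, which equal $d_t$ for all large $t$. By double counting, the number of sub-channels is the mean age over a period, as for juggling patterns \cite{juggle}. The sub-channels are the orbits of $\tau$. Unless stated otherwise, each is used by its own device.

\subsection{The Share of a Device}
Let $\g_t=\y_t-\w_{\tau_t}$ be the increment computed in job $t$. Consider a random walk that starts at round $T$ and stops at $0$. From round $t$, it \emph{jumps} to $\tau_t$ with probability $\rho_t$ and otherwise moves to $t-1$. Let $u_t^T$ be the probability that it visits $t$. Conditioning on the first move and using (\ref{eq:mix}), induction on $T$ gives
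\begin{equation}
\w_T=\w_0+\sum_{t=1}^T\rho_t u_t^T\g_t .
\end{equation}
Thus $u_t^T$ is the fraction of update $t$ that survives to round $T$. With $\mathcal A_n=\{t\le T:n_t=n\}$, the \emph{participation}, \emph{nominal share} and \emph{share} of device $n$ are
\begin{equation}
q_n^T=\frac{|\mathcal A_n|}{T},\quad
\nu_n^T=\frac{\sum_{\mathcal A_n}\rho_t}{\sum_{t\le T}\rho_t},\quad
\pi_n^T=\frac{\sum_{\mathcal A_n}\rho_tu_t^T}{\sum_{t\le T}\rho_tu_t^T}.
\end{equation}
The shares are the weights of the objective that is learned when the local steps are small.

\begin{theorem}\label{thm:limit}
Let the ages and device labels have period $P$. The equations
\begin{equation}\label{eq:bal}
u_t=(1-\rho_{t+1})u_{t+1}+\rho_{t^+}u_{t^+}
\end{equation}
have a positive $P$-periodic solution, unique up to scale, and
\begin{equation}\label{eq:pi}
\lim_{T\to\infty}\pi_n^T=\pi_n:=
\frac{\sum_{t=1}^P\rho_tu_t\mathbf 1\{n_t=n\}}{\sum_{t=1}^P\rho_tu_t}.
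\end{equation}
Suppose also that each $L_n$ is $\beta$-smooth and $\mu$-strongly convex, and let $\w_\pi$ minimize $\sum_n\pi_nL_n$. Then $\limsup_t\|\w_t-\w_\pi\|\le C/m$ for all large $m$, where $C$ depends only on the schedule, the weights and the losses.
\end{theorem}

Proof: See Appendix~\ref{ap:limit}. \hfill$\blacksquare$

\section{Problem Formulation}\label{sec:prob}
The participation constraint of \cite{chu} requires a device with $D_n$ samples to train on $D_{\min}$ samples per round on average. It must therefore take part in a fraction $q=D_{\min}/D_n$ of the rounds. For $0<q<1$, the share that this secures is
\begin{align}
(\mathcal P0)\quad &G_M(q)=\inf\ \liminf_{T\to\infty}\pi_n^T\\
\text{s.t.}\quad&\text{C1: }\liminf_{T\to\infty}q_n^T\ge q,\notag\\
&\text{C2: at most $M$ sub-channels are used},\notag
\end{align}
where the infimum is over all $N$, all devices $n$, and all schedules satisfying Assumption~\ref{as:sched}. Lower bounds on $G_M(q)$ apply to every scheduler and to all latencies. Upper bounds will come from explicit schedules.

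\subsection{Exactly Solvable Schedules}
Fix $H\ge2$ and $\ell,f\ge1$, and let $P=\ell+f+2H-4$. Give the rounds of each period the \emph{levels}
\begin{equation}
\underbrace{1,\dots,1}_{\ell},\,2,\dots,H-1,\,\underbrace{H,\dots,H}_{f},\,H-1,\dots,2 .
\end{equation}
A schedule whose ages have period $P$ is a \emph{sweep} if every $\tau(t)$ is congruent modulo $P$ to the last round before $t$ of the same level. Let $\rho_k^\uparrow$ and $\rho_k^\downarrow$ be the weights of the rounds at which the level rises to $k$ and falls to $k$.

In the \emph{basic} sweep, all these congruences are equalities, so the levels are the sub-channels. The rounds that rise and fall to $k$ then have ages $\ell+2k-3$ and $f+2(H-k)-1$, and the remaining rounds have age $1$. Adding $P$ to one age in each period adds one sub-channel.

\begin{lemma}\label{lem:sweep}
In a sweep, the solution of (\ref{eq:bal}) has a common value $U_k$ on all rounds of level $k$, and
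\begin{equation}\label{eq:prod}
\frac{U_k}{U_{k+1}}=\frac{1-\rho^\uparrow_{k+1}}{1-\rho^\downarrow_k},\qquad 1\le k<H .
\end{equation}
\end{lemma}

Proof: See Appendix~\ref{ap:sweep}. \hfill$\blacksquare$

Small differences between weights therefore multiply along the levels. Such schedules can arise under CU-UCB \cite{chu}. That algorithm selects an idle device minimizing $\tilde V\tilde c_n(t)-Q_n(t)D_n$. Here $\tilde c_n(t)\in[0,1]$ is a cost estimate, equal to $0$ until the algorithm first selects $n$. The queues start from $Q_n(1)=0$ and follow
\[
Q_n(t+1)=\max\{Q_n(t)+D_{\min}-D_nx_n(t),0\},
\]
where $x_n(t)$ indicates selection in round $t$.

\begin{lemma}\label{lem:ucb}
Let the ages of $\tau$ have period $N$ and be at most $N$. Take $N$ devices with $D_n=D$, $D_{\min}=D/N$ and $0\le\tilde V<D^2/N$, and break ties by the smallest index. Give device $n$ the fixed latency $n^+-n$. For suitable initial devices and completion times of their first jobs, CU-UCB produces $\tau$ and selects device $n$ exactly in the rounds $t\equiv n \pmod N$.
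\end{lemma}

Proof: See Appendix~\ref{ap:sweep}. \hfill$\blacksquare$

We call this a \emph{cyclic run} of CU-UCB. All its devices have participation $1/N$.

\begin{theorem}\label{thm:conc}
Let $s(d)=d^{-a}$ with $0<a<1$, and let $P$ be an even divisor of $M$ with $4\le P\le M/2$. There is a cyclic run with $M$ sub-channels and $N=2M$ devices, whose latencies are spread evenly over $M\pm1,M\pm3,\dots,M\pm(P-1)$, with the following property. For each integer $0\le i<P/2$, the devices whose latency differs from $M$ by more than $2i$ form a fraction $1-2i/P$ of all devices, and their total share is at most
\begin{equation}
3\exp\left(-\frac{a\rho\, i^2}{2M^{1+a}}\right).
\end{equation}
\end{theorem}

Proof: See Appendix~\ref{ap:conc}. \hfill$\blacksquare$

\begin{remark}
Let $M\to\infty$ with $M^{(1+a)/2}\ll i\ll P\ll M$. Every age is then $(1+o(1))M$ and every nominal share is $(1+o(1))/N$. Nevertheless, $o(N)$ devices hold a share $1-o(1)$. Since $\Delta\ge M$ in every schedule, even an asymptotically minimal staleness bound does not prevent this.
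\end{remark}

\subsection{Solution for the Polynomial Staleness Function}
The largest possible erasure of an update is described by
\begin{equation}
\Lambda_M=\prod_{k=1}^{M-1}\left(1-\frac{\rho}{(2k)^a}\right).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $s(d)=d^{-a}$ with $a>0$, and let $M\ge2$. Every schedule with at most $M$ sub-channels has $u_t^T\ge\Lambda_M$ for $M\le t\le T$, and $G_M(q)\ge\Lambda_Mq^{1+a}$. Conversely, for each $N\ge2M$ there is a cyclic run with $M$ sub-channels in which one of the $N$ devices has
\begin{equation}\label{eq:upper}
\pi_n\le\frac{\Lambda_MN^{-a}}{N-2M+2}
\left(1-\frac{\rho}{(N-2M+4)^a}\right)^{1-M}.
\end{equation}
Consequently, $\lim_{q\to0}G_M(q)/q^{1+a}=\Lambda_M$.
\end{theorem}

Proof: See Appendix~\ref{ap:exact}. \hfill$\blacksquare$

The behavior for fixed $q$ and large $M$ needs separate arguments. At $a=1$, for example, $\Lambda_M$ tends to zero but $G_M(q)$ does not, because only a small fraction of the rounds can be heavily erased.

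\begin{theorem}\label{thm:phase}
Let $s(d)=d^{-a}$, $M\ge2$ and $0<q<1$.
\begin{enumerate}
\item If $a=0$, then $G_M(q)=q$.
\item If $0<a<1$, then as $M\to\infty$ with $a,\rho,q$ fixed, every limit point of
\begin{equation}\label{eq:ratio}
\frac{\ln(1/G_M(q))}{\rho(1-q)^aM^{1-a}}
\end{equation}
lies between $(1-2^{-a})/3$ and $\max\{2,1/(1-a)\}$.
\item If $a=1$, then, with absolute implied constants,
\begin{equation}
G_M(q)=\Theta\big(q^2\min\{M,1/q\}^{-\rho/2}\big).
\end{equation}
Moreover, for every schedule, device and horizon,
\begin{equation}\label{eq:crit}
\pi_n^T\ge\tfrac1{24}\,(q_n^T)^{2+\rho/2}.
\end{equation}
\item If $a>1$, then $G_M(q)=\Theta(q^{1+a})$, with implied constants depending only on $a$.
\end{enumerate}
\end{theorem}

Proof: See Appendix~\ref{ap:phase}. \hfill$\blacksquare$

\begin{remark}
Part 2 holds for every $q<1$. In the schedule that proves it, all ages are $O(M/(1-q))$. The affected device has age $1$, and hence the full weight $\rho$, in all but one of its uploads per period.
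\end{remark}

\subsection{Analysis of General Staleness Functions}
The zero discount and the strong discounts of Theorem~\ref{thm:phase} protect a participating device, while those in between do not. The same pattern holds for all staleness functions.

\begin{theorem}\label{thm:all}
For any $0<q<1$, we have $\inf_MG_M(q)>0$ if and only if
\[
\text{(i) }\sup_d\,d\,s(d)<\infty\qquad\text{or}\qquad\text{(ii) }s(2)=s(3)=\cdots .
\]
If $s(2)>\lim_ds(d)>0$, then $G_M(q)=e^{-\Theta(M)}$ as $M\to\infty$.
\end{theorem}

Proof: See Appendix~\ref{ap:all}. \hfill$\blacksquare$

\begin{remark}
The hinge function of \cite{xie}, with fixed parameters, satisfies (i). Clipping a polynomial function from below at a small positive value makes the guarantee exponentially small in $M$, whatever the exponent.

A designer who wants $0<a<1$ has two remedies. The first is to take $\rho=O(M^{a-1})$, which is necessary and sufficient for $\Lambda_M$ to stay bounded away from zero. The second is to discount only the increment,
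\[
\w_t=(1-\rho)\w_{t-1}+\rho\big(\w_{\tau_t}+s(d_t)\g_t\big).
\]
The walk then has a constant jump probability. By Lemma~\ref{lem:const} in the Appendix, shares and nominal shares agree asymptotically on every schedule.
\end{remark}

\section{Numerical Results}\label{sec:num}
The values in this section come from the closed forms above, and no training experiment is involved. We take $N=30$ and $M=15$ as in \cite{chu}, with the values $a=1/2$ and $\rho=0.9$ that appear in \cite{xie}. The basic sweep with $\ell=f=2$ and $H=15$ gives a cyclic run with two devices of each latency $1,3,\dots,29$.

\begin{table}[h]
\centering
\caption{Share of one device, in percent, under equal participation}
\label{tab}
\begin{tabular}{l|ccccccc}
\hline
Latency&1&5&9&15&21&25&29\\ \hline
Nominal share&9.9&4.4&3.3&2.6&2.2&2.0&1.8\\
Share&3.9&4.2&4.5&4.1&2.9&1.9&0.7\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} shows that the ranking of devices changes even at this size. A device that is never stale has a smaller share than one of latency $15$, although its aggregation weight is almost four times larger.

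The worst case is more severe. For the same $a$ and $\rho$, we have $\Lambda_{15}\approx0.0076$, compared with $\Lambda_{15}\approx0.19$ at $a=1$. At $a=1/2$, the bound $\Lambda_M\le\exp(-\sqrt2\rho(\sqrt M-1))$ gives $\Lambda_{100}<2\times10^{-5}$ and $\Lambda_{1000}<2\times10^{-17}$.

\section{Conclusion}\label{sec:con}
We determined what a participation constraint guarantees when the server mixes stale models. It secures a share independent of the number of sub-channels exactly when the staleness function is $O(1/d)$ or is constant on stale updates. For polynomial discounts, we obtained the exact constant at small participation and the critical exponent $2+\rho/2$. These are worst-case results, and they do not describe typical shares under independent random latencies. For $0<a<1$ and fixed $q$, the constant in (\ref{eq:ratio}) remains undetermined.

\appendix
\subsection{Proof of Theorem \ref{thm:limit}}\label{ap:limit}
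Modulo $P$, the walk is a Markov chain. It is irreducible, since each move $t\to t-1$ has positive probability. Its stationary equations are (\ref{eq:bal}), which gives existence and uniqueness.

The numbers $u_t^T$ satisfy (\ref{eq:bal}) for $\Delta\le t\le T-\Delta$. Hence their sums over residue classes satisfy the stationary equations up to errors bounded in $T$. The total of these sums is at least $T/\Delta$. After normalization they therefore converge to the stationary distribution, which proves (\ref{eq:pi}).

Let $R_n(\w)$ be the upload of device $n$ when it starts from $\w$. Then $R_n(\w)=\w-\nabla L_n(R_n(\w))/m$, and $R_n$ has Lipschitz constant $m/(m+\mu)$. On $P$-periodic sequences with the maximum norm, the map
\[
(\bar\w_t)\mapsto\big((1-\rho_t)\bar\w_{t-1}+\rho_tR_{n_t}(\bar\w_{\tau(t)})\big)
\]
is a contraction with factor $\kappa=1-\mu\min_t\rho_t/(m+\mu)$. Let $\bar\w$ be its fixed point. For $t>\Delta$,
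\[
\|\w_t-\bar\w_t\|\le\kappa\max_{1\le i\le\Delta}\|\w_{t-i}-\bar\w_{t-i}\|,
\]
so $\w_t-\bar\w_t\to0$.

Put $\bar\y_t=R_{n_t}(\bar\w_{\tau(t)})$ and $\Gamma=\max_t\|\nabla L_{n_t}(\bar\y_t)\|$. We have
\begin{equation}\label{eq:poisson}
\bar\w_t-(1-\rho_t)\bar\w_{t-1}-\rho_t\bar\w_{\tau(t)}=-\frac{\rho_t}{m}\nabla L_{n_t}(\bar\y_t).
\end{equation}
The linear operator on the left does not depend on $m$. By irreducibility, its kernel consists of the constant sequences. Thus all $\bar\w_t$ and $\bar\y_t$ lie within $C_1\Gamma/m$ of $\bar\w_0$, for some $C_1$ independent of $m$.

Multiplying (\ref{eq:poisson}) by $u_t$ and summing over a period gives $\sum_t\rho_tu_t\nabla L_{n_t}(\bar\y_t)=0$. Therefore $\|\sum_n\pi_n\nabla L_n(\bar\w_0)\|\le\beta C_1\Gamma/m$. By strong convexity, all $\bar\w_t$ and $\bar\y_t$ lie within $C_2\Gamma/m$ of $\w_\pi$, where $C_2=(1+\beta/\mu)C_1$. Finally,
\[
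\Gamma\le\max_n\|\nabla L_n(\w_\pi)\|+\beta C_2\Gamma/m,
\]
so $\Gamma\le2\max_n\|\nabla L_n(\w_\pi)\|$ once $m\ge2\beta C_2$. \hfill$\blacksquare$

\subsection{Proofs of Lemmas \ref{lem:sweep} and \ref{lem:ucb}}\label{ap:sweep}
For Lemma~\ref{lem:sweep}, define $U_k$ by (\ref{eq:prod}) and check (\ref{eq:bal}) at a round $t$ of level $k$. If $t+1$ also has level $k$, then $t^+\equiv t+1$ and the equation reads $U_k=U_k$. If $t+1$ has level $k+1$, then $t^+$ is a round that falls to $k$, and the equation reads
\[
U_k=(1-\rho^\uparrow_{k+1})U_{k+1}+\rho^\downarrow_kU_k .
\]
If $t+1$ has level $k-1$, then $t^+$ is a round that rises to $k$, and the equation reads
\[
U_k=(1-\rho^\downarrow_{k-1})U_{k-1}+\rho^\uparrow_kU_k .
\]
Both are instances of (\ref{eq:prod}). \hfill$\blacksquare$

For Lemma~\ref{lem:ucb}, take each $t\ge1$ with $\tau(t)\le0$, and let the device congruent to $\tau(t)$ finish an initial job at time $t$. These devices are distinct, since $-N<\tau(t)\le0$. Suppose that the earlier rounds occurred at times $1,\dots,t-1$ with cyclic selections. Exactly one job then finishes at time $t$.

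No queue has exceeded $(N-1)D_{\min}$, so each selection has reset the selected queue to zero. Hence $Q_n(t)=(t-1-t_n)D_{\min}$, where $t_n$ is the last round in which $n$ was selected, or $0$ if there is none. The device $n\equiv t$ has a longest queue, and it is idle because all ages are at most $N$. A shorter queue loses at least $DD_{\min}>\tilde V$ in the index. Equal longest queues occur only among devices not yet selected, which have $\tilde c_n=0$, and the tie rule then picks $n=t$. This completes the induction. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:conc}}\label{ap:conc}
We will use the inequality
\begin{equation}\label{eq:elem}
\frac{1-x}{1-y}\le 1-(x-y)\le e^{-(x-y)},\quad 0\le y\le x<1 .
\end{equation}
Take the $P$-periodic ages $d_t=M-P-1+2t$ for $1\le t\le P$. Their mean is $M$, and $\tau(t)\equiv P+1-t\pmod P$. This is a sweep with $\ell=f=2$ and $H=P/2$, in which round $t$ has level $\min\{t,P+1-t\}$. Lemma~\ref{lem:ucb} applies with $N=2M$.

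Level $k$ carries the two ages $M\pm(2(H-k)+1)$. The weights $\rho^\uparrow_{k+1}$ and $\rho^\downarrow_k$ belong to the ages $M+1-2(H-k)$ and $M+1+2(H-k)$. On $[1,2M]$ we have $|s'|\ge a/(4M^{1+a})$. By (\ref{eq:prod}) and (\ref{eq:elem}),
\[
U_k\le U_{k+1}\exp\big(-a\rho(H-k)/M^{1+a}\big).
\]
For $k\le H-i$, iterating $i$ times gives
\[
U_k\le U_{k+i}\exp\big(-a\rho i^2/(2M^{1+a})\big).
\]
The devices in the statement are those of levels $k\le H-i$. Sum the last inequality over these levels. All ages lie in $[M/2,3M/2]$, so the weights differ by a factor of at most $3$, and (\ref{eq:pi}) gives the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:exact}}\label{ap:exact}
Let $\mathcal C_t=\{j\le T:\tau_j<t<j\}$ be the set of jobs that cross round $t$, so $|\mathcal C_t|\le M-1$. Generate the walk by tossing an independent coin for each round in advance. If no coin in $\mathcal C_t$ calls for a jump, the walk cannot pass over $t$. Also, $\sum_{t\le T}\rho_tu_t^T\le\rho T$. For every staleness function, we thus have
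\begin{equation}\label{eq:cross}
u_t^T\ge\prod_{j\in\mathcal C_t}(1-\rho_j),\qquad
\pi_n^T\ge\frac1T\sum_{t\in\mathcal A_n}s(d_t)u_t^T .
\end{equation}

\begin{lemma}\label{lem:nest}
Let $\psi$ be differentiable, convex and nonincreasing on $[1,\infty)$, and let $\mathcal C\subseteq\mathcal C_t$. If $t\ge M$, or if $\tau_j>0$ for all $j\in\mathcal C$, then $\sum_{j\in\mathcal C}\psi(d_j)\le\sum_{k=1}^{|\mathcal C|}\psi(2k)$.
\end{lemma}

Proof: Write $d_j=(j-t)+(t-\tau_j)$ and take any $k$ jobs of $\mathcal C$. The numbers $j-t$ are distinct positive integers. So are the numbers $t-\tau_j$, except that the value $t\ge M>k$ may repeat. The $k$ ages therefore sum to at least $k(k+1)$.

Let $d_{(1)}\le d_{(2)}\le\cdots$ be the ages in $\mathcal C$. All partial sums of $d_{(k)}-2k$ are nonnegative, and convexity gives
\[
\psi(2k)-\psi(d_{(k)})\ge-\psi'(d_{(k)})\,(d_{(k)}-2k).
\]
The factors $-\psi'(d_{(k)})$ are nonnegative and nonincreasing in $k$. By summation by parts, the right-hand sides have a nonnegative sum. \hfill$\blacksquare$

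Lemma~\ref{lem:nest} with $\psi(d)=-\ln(1-\rho d^{-a})$, together with (\ref{eq:cross}), gives $u_t^T\ge\Lambda_M$ for $t\ge M$. The ages of one device up to round $T$ sum to at most $T$. By Jensen's inequality, any $k$ of its jobs have $\sum d_t^{-a}\ge k(k/T)^a$. Hence
\[
\pi_n^T\ge\Lambda_M\max\{q_n^T-M/T,0\}^{1+a},
\]
and $G_M(q)\ge\Lambda_Mq^{1+a}$.

For the converse, take the basic sweep with $\ell=1$, $H=M$ and $f=N-2M+3$. It has period $N$ and ages at most $N$, so Lemma~\ref{lem:ucb} applies. The rising rounds have ages $2,4,\dots,2M-2$, and the falling rounds have ages at least $f+1$. Lemma~\ref{lem:sweep} gives
\[
U_1/U_M\le\Lambda_M\big(1-\rho(f+1)^{-a}\big)^{1-M}.
\]
The round of level $1$ has age $N$, and $f-1$ rounds of level $M$ have age $1$. The device that uploads at level $1$ thus has share at most $N^{-a}U_1/((f-1)U_M)$, which proves (\ref{eq:upper}). Taking $N=\lfloor1/q\rfloor$ gives the limit. \hfill$\blacksquare$

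\subsection{Proof of Theorem \ref{thm:phase}}\label{ap:phase}
\textbf{Part 1.} We first treat a constant jump probability.

\begin{lemma}\label{lem:const}
Suppose that there are $M$ sub-channels and that the walk jumps with the same probability $r\in(0,1)$ at every round. For any $b_t\in[0,1]$,
\[
\sum_{t\le T}b_tu_t^T=\frac{\sum_{t\le T}b_t}{1+r(M-1)}+O(1),
\]
where the error is bounded in terms of $r$ and $\Delta$.
\end{lemma}

Proof: Call the left-hand side $z_T$. Then $z_0=0$ and $z_t=(1-r)z_{t-1}+rz_{\tau_t}+b_t$. Define
\[
Z_t=(1-r)z_t+r\sum_{j:\,\tau_j\le t<j}z_{\tau_j},
\]
where the sum has $M$ terms. We have $Z_0=0$ and
\[
Z_t-Z_{t-1}=(1-r)(z_t-z_{t-1})+r(z_t-z_{\tau_t})=b_t .
\]
It remains to bound $|z_T-z_{T'}|$ for $T-\Delta\le T'\le T$. Run the walks from $T$ and $T'$ with the same coins. Divide the rounds from $T'$ downward into blocks of length $\Delta$. Both walks enter every complete block. If its coins call for no jump, which has probability $(1-r)^\Delta$, both visit its lowest round and coincide from then on. Hence $|z_T-z_{T'}|\le\Delta(2+(1-r)^{-\Delta})$. \hfill$\blacksquare$

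For $a=0$, the lemma gives $\pi_n^T-q_n^T\to0$. Two devices on one sub-channel can realize participation exactly $q$, so $G_M(q)=q$.

\textbf{Part 2.} For the upper bound on $G_M(q)$, take a basic sweep with $H=K+2$ and $f\ge2$, so that $P=\ell+f+2K$. Add $JP$ to the ages of the rounds that fall to levels $2,\dots,H-1$. The result has $2+(J+1)K$ sub-channels. Level $1$ is still a single sub-channel, and its device $n$ has participation $\ell/P$.

For $2\le k<H$, we have $\rho_k^\uparrow\ge\rho s(P)$ and $\rho_k^\downarrow\le\rho s(JP)$. Also, $\pi_n\le\ell U_1/((f-1)U_H)$. By (\ref{eq:prod}) and (\ref{eq:elem}), for any staleness function,
\begin{equation}\label{eq:dark}
\pi_n\le\frac{\ell\,\exp\big(-\rho K(s(P)-s(JP))\big)}{(f-1)(1-\rho)} .
\end{equation}
Choose $J=f=2$, $K=\lfloor(M-2)/3\rfloor$ and $\ell=\lceil q(2K+2)/(1-q)\rceil$. Then C1 and C2 hold, and $P\sim2K/(1-q)$. The magnitude of the exponent in (\ref{eq:dark}) is asymptotic to
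\[
(1-2^{-a})\,2^{-a}3^{a-1}\rho(1-q)^aM^{1-a}.
\]
Since $2^{-a}3^{a-1}\ge1/3$ and $\ell=O(M)$, the limit points of (\ref{eq:ratio}) are at least $(1-2^{-a})/3$.

We turn to the lower bound on $G_M(q)$. For $0\le y\le\rho$, we have $-\ln(1-y)\le y+y^2/(1-\rho)$. Put
\[
\epsilon_M=\frac1{1-\rho}\sum_{i=1}^Mi^{-2a}=o(M^{1-a}).
\]
Then $\ln(1/\Lambda_M)\le\rho2^{-a}M^{1-a}/(1-a)+\epsilon_M$. For $q\le1/2$, Theorem~\ref{thm:exact} bounds the limit points by $1/(1-a)$.

For $q>1/2$, write $x=q_n^T$. The $i$th job of $\mathcal C_t$ to return has age at least $i+1$, so
\[
-\ln u_t^T\le\rho\sum_{j\in\mathcal C_t}d_j^{-a}+\epsilon_M .
\]
A job $j$ crosses fewer than $d_j$ rounds, and the jobs of device $n$ cross no round of $\mathcal A_n$. By H\"older's inequality,
\[
\sum_{t\in\mathcal A_n}\sum_{j\in\mathcal C_t}d_j^{-a}
\le\sum_{j\le T,\,j\notin\mathcal A_n}d_j^{1-a}\le(1-x)^aM^{1-a}T .
\]
The geometric mean of the ages in $\mathcal A_n$ is at most $1/x$. Applying the arithmetic--geometric mean inequality in (\ref{eq:cross}) gives
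\[
\pi_n^T\ge x^{1+a}\exp\big(-\rho(1-x)^aM^{1-a}/x-\epsilon_M\big).
\]
The right-hand side increases with $x$, so the limit points are at most $1/q<2$.

\textbf{Part 3.} For $1\le k\le T$, define
\[
X_k=\sum_{j\le T:\ \tau_j<k\le j}\frac1{d_j}.
\]
We bound its moments by the ordering argument used in Kac's moment formula \cite{kac}. For an integer $i\ge1$,
\[
\sum_{k=1}^TX_k^i\le i!\sum_{k}\ \sum_{j_1\ge\dots\ge j_i}\frac{1}{d_{j_1}\cdots d_{j_i}},
\]
where the inner sum is over jobs whose intervals contain $k$. Every term has $j_{h+1}\in(\tau_{j_h},j_h]$ for $h<i$, and $k\in(\tau_{j_i},j_i]$. Keep only these restrictions and sum over $k,j_i,\dots,j_2$ in that order. Each summation cancels one factor, and $T$ choices of $j_1$ remain. Thus $\sum_kX_k^i\le i!\,T$, and
\begin{equation}\label{eq:mgf}
\sum_{k=1}^Te^{\theta X_k}\le\frac{T}{1-\theta},\qquad0\le\theta<1 .
\end{equation}

Fix $t\in\mathcal A_n$ and $k\in(\tau_t,t]$. At most $d_t-1$ jobs of $\mathcal C_t$ have $\tau_j>\tau_t$. By Lemma~\ref{lem:nest}, their sum of $1/d_j$ is at most $(1+\ln d_t)/2$. The intervals of the other jobs of $\mathcal C_t$ contain $k$, so their sum is at most $X_k$. Also, $\sum_{j\in\mathcal C_t}d_j^{-2}\le\sum_{i\ge2}i^{-2}<1$, and $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$. Hence (\ref{eq:cross}) gives
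\[
u_t^T\ge e^{-3/2}\,d_t^{-\rho/2}\,e^{-\rho X_k}.
\]
Set $h_k=1/d_t$ if $k\in(\tau_t,t]$ for some $t\in\mathcal A_n$, and $h_k=0$ otherwise. These intervals are disjoint, so $\sum_kh_k=Tq_n^T$. Let $p=2+\rho/2$. Averaging the last bound over $k\in(\tau_t,t]$ yields
\[
T\pi_n^T\ge\sum_{t\in\mathcal A_n}\frac{u_t^T}{d_t}\ge e^{-3/2}\sum_kh_k^pe^{-\rho X_k}.
\]
Take $\theta=\rho/(p-1)\le2/3$. H\"older's inequality and (\ref{eq:mgf}) give
\begin{align*}
(Tq_n^T)^p&\le\Big(\sum_kh_k^pe^{-\rho X_k}\Big)\Big(\sum_ke^{\theta X_k}\Big)^{p-1}\\
&\le e^{3/2}\,T\pi_n^T\,(3T)^{p-1}.
\end{align*}
Since $(3e)^{3/2}<24$, this proves (\ref{eq:crit}). The same logarithmic estimate and $1-y\le e^{-y}$ give
\[
e^{-3/2}M^{-\rho/2}\le\Lambda_M\le M^{-\rho/2}.
\]
Combining Theorem~\ref{thm:exact} with (\ref{eq:crit}), we obtain $G_M(q)\ge q^2\min\{M,1/q\}^{-\rho/2}/24$.

The upper bound is trivial for $q>1/8$. Otherwise, apply (\ref{eq:upper}) with $N=\lfloor1/q\rfloor$ and $M'=\min\{M,\lfloor N/4\rfloor\}$ sub-channels. For any $a\ge1$, we have $(1-\rho(N/2)^{-a})^{M'-1}\ge1-2M'/N\ge1/2$, so
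\begin{equation}\label{eq:four}
G_M(q)\le4\Lambda_{M'}N^{-1-a}.
\end{equation}
Since $N\ge1/(2q)$ and $M'\ge\min\{M,1/q\}/8$, Part 3 follows.

\textbf{Part 4.} For $a>1$, we have $\Lambda_M\ge\prod_{k\ge1}(1-(2k)^{-a})>0$. Theorem~\ref{thm:exact} gives the lower bound. The upper bound follows from (\ref{eq:four}) for $q\le1/8$ and is trivial otherwise. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:all}}\label{ap:all}
\textbf{Sufficiency.} Under (i), let $\psi(d)=-\ln(1-\rho s(d))$, so that $B=\sup_dd\,\psi(d)$ is finite. Then $\sum_{t\le T}\sum_{j\in\mathcal C_t}\psi(d_j)\le BT$. Write $x=q_n^T>0$. The inner sum exceeds $4B/x$ for at most $xT/4$ rounds, and at most $xT/2$ jobs of device $n$ have age above $2/x$. By (\ref{eq:cross}),
\[
\pi_n^T\ge\frac x4\,s(\lfloor2/x\rfloor)\,e^{-4B/x}.
\]
This bound is positive, increases with $x$, and does not involve $M$.

Under (ii), both moves from a round of age $1$ lead to the same place. The visited rounds therefore have the same law as for the constant jump probability $\rho s(2)$. Lemma~\ref{lem:const} gives $\pi_n^T-\nu_n^T\to0$, and $\nu_n^T\ge s(2)q_n^T$.

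\textbf{Necessity when $s(d)\to0$.} If (i) fails, let $P\to\infty$ along a sequence with $Ps(P)\to\infty$. In (\ref{eq:dark}), take $\ell=\lceil qP\rceil$, $K=\lfloor(1-q)P/4\rfloor$ and $f=P-\ell-2K$. Choose $J$ so that $s(JP)\le s(P)/2$. Then $\ell/(f-1)$ stays bounded and the exponential tends to zero.

\textbf{Necessity when $\lim_ds(d)>0$.} Let $r=\rho\lim_ds(d)$ and $\gamma=\rho s(2)$. If (ii) fails, then $\gamma>r>0$. Use $2K+2$ sub-channels, which upload in the periodic order
\[
A^\ell\,B_1\cdots B_K\,F^f\,(E_KB_KE_K)\cdots(E_1B_1E_1),
\]
where powers denote consecutive uploads. Fix $K$, and let the period $P$ tend to infinity with $\ell=\lceil qP\rceil$ and $f=P-\ell-4K$.

The rounds after the first in each of the two runs have age $1$. By (\ref{eq:bal}), $u$ is constant on these runs, with values $u_A$ and $u_F$. Contracting the runs leaves an irreducible chain on $4K+2$ states. In it, the second $E_k$ has weight $\gamma$, and every other weight tends to $r$. The stationary distribution is continuous in these weights, so we may compute with their limits.

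Call $(1-\rho_t)u_t$ the flow from $t$ to $t-1$. The stretch from the first $B_k$ to the second $E_k$ is invariant under $\tau$ modulo $P$. By stationarity, the flow into its last round equals the flow out of its first round. Denote this value by $v_k$, and define $v_{K+1}$ in the same way for the run $F^f$.

Let $z$ be the value of $u$ at the first $B_k$, and let $y_-,y_0,y_+$ be its values on the triple $E_kB_kE_k$. The definition of the flows and (\ref{eq:bal}) give
\begin{gather*}
(1-r)z=v_k,\qquad (1-r)y_-=v_{k+1},\\
z=v_{k+1}+ry_0,\qquad y_+=v_k+ry_-,\\
y_0=(1-\gamma)y_++rz .
\end{gather*}
Eliminating $z,y_-,y_0,y_+$, we obtain
\[
\frac{v_{k+1}}{v_k}=\lambda:=\frac{1+r\gamma}{1+r^2(1-\gamma)/(1-r)}>1 .
\]
Moreover, $(1-r)u_A=v_1$ and $(1-r)u_F=v_{K+1}$. The device on sub-channel $A$ satisfies C1 and has share at most $\ell u_A/((f-1)u_F)$. Letting $P\to\infty$ gives
\[
G_{2K+2}(q)\le\frac{q}{1-q}\,\lambda^{-K}.
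\]
In the other direction, (\ref{eq:cross}) gives $G_M(q)\ge q(r/\rho)(1-\rho)^{M-1}$. Since $G_M(q)$ is nonincreasing in $M$, it follows that $G_M(q)=e^{-\Theta(M)}$. \hfill$\blacksquare$

\end{document}
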